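# Causal Bandits with Approximate Marginals: A Cube-Root Law for Error Amplification, an Adaptive Algorithm, and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study conditionally benign causal bandits in which the learner is given marginals of the post-action context that are only accurate to within $\varepsilon$. With $n$ contexts and supplied marginals of rank $d$, two regret bounds are known up to log factors: $\sqrt{nT}+\varepsilon T$ (Bilodeau et al., 2022), and $\sqrt{dT}+\varepsilon T\sqrt d$, obtained by discarding the observed contexts (Liu et al., 2024). We ask whether a learner that uses the contexts can have the better term of each. In general it cannot. When there are at least $T$ actions, we prove that the minimax regret is, up to log factors and a cap at $T$,
$$\sqrt{dT}+\varepsilon T\cdot\min\Big\{\sqrt d,\ \max\big\{1,\ (n/(\varepsilon T))^{1/3}\big\}\Big\}.$$
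So the factor $\sqrt d$ is unavoidable at first, then decays as a cube root, and finally disappears. The upper bound holds for any number of actions and is attained without knowledge of $\varepsilon$. It is sublinear in regimes where both earlier bounds are linear. The same algorithm also has a polylogarithmic instance-dependent bound.

## 1 Introduction

In many decision problems an action affects the reward only through an intermediate variable, which is observed after acting. Such a bandit environment is called *conditionally benign*, and the variable is the *post-action context*. A learner who knows the distribution of the context under each action (the *marginals*) can share data among actions, and its regret need not grow polynomially in their number (Lattimore et al., 2016; Lu et al., 2020).

Some knowledge of the marginals is necessary for this gain (Liu et al., 2024). In practice it comes from a model, and when there are many contexts the model is likely to be both low-dimensional and slightly wrong. Suppose there are $n$ contexts, the supplied marginals span $d$ dimensions, and each is within $\ell_1$ distance $\varepsilon$ of the truth. The causal UCB algorithm (C-UCB) then has regret $\tilde O(\sqrt{nT}+\varepsilon T)$ (Bilodeau et al., 2022, Theorem 4.3). Phased elimination (PE), applied through a reduction to linear bandits, has regret $\tilde O(\sqrt{dT}+\varepsilon T\sqrt d)$ (Liu et al., 2024, Section 5.1).

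PE benefits from low rank but multiplies the model error by $\sqrt d$. Liu et al. interpret this factor as the cost of discarding the contexts. Their interpretation suggests a question:

> *If the learner does use the contexts, can it benefit from low rank without amplifying the error in the marginals? If not, how much amplification is necessary?*

We answer this question up to log factors when actions are plentiful, which is the regime that motivates causal bandits. The answer is summarized in Table 1, and our contributions are as follows.

- In Section 3.1, we give an algorithm that attains every row of Table 1 without knowing $\varepsilon$. Up to log factors, its bound is never worse than either earlier bound, and it can be polynomially better than both. For example, take $T$ actions, $n=T$, $d=T^{1/2}$ and $\varepsilon=T^{-1/4}$. Both earlier bounds are linear, whereas the minimax regret is $\tilde\Theta(T^{5/6})$.
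- In Section 3.2, we prove a matching lower bound. In particular, when the context space is large, the factor $\sqrt d$ is necessary even for algorithms that observe the contexts.
- In Section 4, we show that the same algorithm has regret $\tilde O(d/\Delta_{\min}+n)$ whenever the minimal gap $\Delta_{\min}$ exceeds a constant multiple of the amplified error.

| Total error $\varepsilon T$ | Amplification | Minimax regret |
|---|---|---|
| $\varepsilon T\le n/d^{3/2}$ | $\sqrt d$ | $\sqrt{dT}+\varepsilon T\sqrt d$ |
| $n/d^{3/2}\le\varepsilon T\le n$ | $(n/(\varepsilon T))^{1/3}$ | $\sqrt{dT}+n^{1/3}(\varepsilon T)^{2/3}$ |
| $n\le \varepsilon T$ | $1$ | $\sqrt{dT}+\varepsilon T$ |

*Table 1: Minimax rates with at least $T$ actions, up to log factors and capped at $T$.*

### 1.1 Related Work

**Causal bandits.** The two bounds above are the closest earlier results. Liu et al. (2024) also show that an error of order $\sqrt{|\mathcal A|/T}$ forces regret of order $\sqrt{|\mathcal A|T}$. That lower bound is of order $\varepsilon T$, so it exhibits no amplification. With exact marginals, the problem is also known as bandits with mediator feedback, and refined bounds are given by McMahan and Streeter (2009), Eldowa et al. (2024) and Drazkowski et al. (2026). The last of these considers misspecified marginals experimentally. Abouei et al. (2026) study best-arm identification with unknown marginals. Importance weighting against a mixture of marginals, which we use, appears in Lattimore et al. (2016).

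**Misspecified linear bandits.** Du et al. (2020) and Lattimore et al. (2020) show that amplification by roughly $\sqrt d$ is necessary when only rewards are observed. These bounds do not cover a learner that also sees contexts and can therefore test its features. Our outer loop is the phased elimination of Lattimore et al. (2020).

**Distribution testing and functional estimation.** We borrow several tools from these areas. Moment-matching priors underlie the lower bounds of Wu and Yang (2016, 2019). Canonne et al. (2022) use such priors to show that distinguishing "$1/s$-close to uniform" from "far from uniform" on $h$ points needs about $h/s$ samples. This phenomenon supplies one of the two factors of $1/s$ in our lower bound. Our upper bound uses domain splitting (Diakonikolas and Kane, 2016) and a second-order bias correction in the spirit of Robins et al. (2008). It forms confidence intervals from order statistics of independent repetitions, as in Kuchibhotla et al. (2024).

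## 2 Problem Setup

Let $\mathcal A$ be a set of $K\ge2$ actions and $\mathcal Z$ a set of $n$ contexts. An environment $\nu$ assigns to each action $a$ a distribution $\nu_a$ on $\mathcal Z\times[0,1]$. In round $t\in[T]$, the learner chooses $A_t$, possibly at random, and observes a fresh draw $(Z_t,Y_t)\sim\nu_{A_t}$. We also write $\nu_a\in\mathbb R^{\mathcal Z}$ for the context marginal.

**Conditionally benign environments.** An environment is conditionally benign if the law of $Y$ given $Z=z$ is the same for all actions that can produce $z$ (Bilodeau et al., 2022). Let $\mu(z)\in[0,1]$ be the mean of this law, chosen arbitrarily if no action produces $z$. The regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\max_a\langle\nu_a,\mu\rangle-\langle\nu_{A_t},\mu\rangle\Big).$$

**Approximate marginals.** The learner is given $T$ and distributions $q=(q_a)_{a\in\mathcal A}$ on $\mathcal Z$. The *rank* of $q$ is the dimension of their span. We say that $\nu$ is *$\varepsilon$-close* to $q$ if $\|\nu_a-q_a\|_1\le\varepsilon$ for all $a$, where $\varepsilon\in[0,1]$. The true marginals may have any rank.

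**Definition 2.1.** For $d\le\min\{K,n\}$, the minimax regret is
$$\mathfrak R=\sup_{q}\ \inf_{\text{policies}}\ \sup_{\nu}\ \mathbb E[\mathrm{Reg}(T)],$$
where $q$ has rank at most $d$, and $\nu$ is conditionally benign and $\varepsilon$-close to $q$.

**Notation.** Throughout,
$$L=\lceil3\log_2(KT)\rceil,\qquad \kappa=\min\Big\{\sqrt d,\ \max\big\{1,(n/(\varepsilon T))^{1/3}\big\}\Big\},$$
with $\kappa=\sqrt d$ if $\varepsilon=0$. The *nominal value* of $a$ is $\theta_a=\langle q_a,\mu\rangle$, which is within $\varepsilon$ of its true mean reward. Its *nominal gap* is $\max_b\theta_b-\theta_a$. We set $0/0=0$, and $C$ denotes a universal constant that may change between occurrences.

## 3 The Minimax Regret

**Theorem 3.1.** *Let $5\le d\le\min\{K,n\}$, $T\ge1$ and $\varepsilon\in[0,1]$.*

1. *Upper bound:* $\ \mathfrak R\le CL^5\min\{T,\ \sqrt{dT}+\kappa\varepsilon T\}$.
2. *Lower bound:* $\ \mathfrak R\ge (CL^2)^{-1}\min\{T,\ \sqrt{dT}+\min\{K,\kappa\varepsilon T\}\}$.

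*In particular, the bounds match up to log factors whenever $K\ge\min\{T,\kappa\varepsilon T\}$.*

The theorem also says how accurate the marginals must be for the rate $\sqrt{dT}$ to survive. Indeed, $\kappa\varepsilon T\le\sqrt{dT}$ exactly when
$$\varepsilon\le\max\Big\{T^{-1/2},\ \min\big\{\sqrt{d/T},\ d^{3/4}n^{-1/2}T^{-1/4}\big\}\Big\}.$$
The guarantee for PE covers only $\varepsilon\le T^{-1/2}$.

### 3.1 Upper Bounds

The rate comes from a trade-off: amplification can be held to $s\in[1,\sqrt d]$ at an additional regret of about $n/s^2$. Balancing $s\varepsilon T$ against $n/s^2$ gives the cube root.

We first split each marginal into a *body* $c_b$ and a *peak* $q_b-c_b$. Low rank lets us estimate the peak with bias only $s\varepsilon$. The proof is in Appendix A.

**Lemma 3.2 (Splitting).** *Let $\mathcal A'\subseteq\mathcal A$ be nonempty and $1\le s\le\sqrt d$. From $q$ alone one can construct a distribution $\pi$ on $\mathcal A'$ and, for each $b\in\mathcal A'$, a vector $0\le c_b\le q_b$ and a function $r_b:\mathcal A'\times\mathcal Z\to[0,d]$, such that*
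$$\sum_z\max_{b\in\mathcal A'}c_b(z)\le d/s$$
*and the following holds. In every conditionally benign environment that is $\varepsilon$-close to $q$, if $A\sim\pi$ and $(Z,Y)\sim\nu_A$, then*
$$\big|\mathbb E[r_b(A,Z)Y]-\langle q_b-c_b,\mu\rangle\big|\le s\varepsilon,\qquad \mathbb E[r_b(A,Z)^2]\le d .$$
*If $s=\sqrt d$, then $c_b=0$ for every $b$.*

It remains to estimate $\vartheta_b=\langle c_b,\mu\rangle$. Importance weighting under uniform exploration has bias at most $\varepsilon$ on average over $b$, but a few actions may have much larger bias. We therefore *audit* it. The audit produces an interval that is approximately valid for every action and short for at least half of them. We accept the short intervals and repeat on the remaining actions.

---

**Algorithm 1: Audited Phased Elimination (APE)**

**Input:** marginals $q$ of rank at most $d$, and horizon $T$.

Set $\mathcal A_1=\mathcal A$ and $M=1000L$. For phases $k=1,2,\dots$, until $T$ rounds have been played:

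1. Set $\gamma=2^{-k}$ and $s=\min\{\sqrt d,\max\{1,\sqrt{n/(\gamma T)}\}\}$. Apply Lemma 3.2 to $\mathcal A_k$.
2. Play $\lceil Md/\gamma^2\rceil$ independent draws from $\pi$. Let $P_b$ be the average of $r_b(A,Z)Y$ over these rounds.
3. If $s=\sqrt d$, set $\hat\theta_b=P_b$ for all $b\in\mathcal A_k$ and go to step 5. Otherwise set $S=\mathcal A_k$ and
$$J=\Big\lceil\log_2\frac d{s^2\gamma}\Big\rceil,\qquad m=m_0:=\Big\lceil\frac d{\gamma^2}+\sqrt{\frac{Jnd}{s^2\gamma^3}}\Big\rceil .$$
4. While $S\neq\emptyset$, run the following *stage*.
   - Run Algorithm 2 independently $M$ times.
   - For $b\in S$, let $\underline\vartheta_b$ be the $(M/10)$-th smallest value of $X_b^-$, and $\overline\vartheta_b$ the $(M/10)$-th largest value of $X_b^+$.
   - For each $b\in S$ with $\overline\vartheta_b-\underline\vartheta_b\le4000\gamma$, set $\hat\theta_b=P_b+\underline\vartheta_b$ and remove $b$ from $S$.
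   - If fewer than half of the actions of $S$ were removed, double $m$.
5. Set $\mathcal A_{k+1}=\{b\in\mathcal A_k:\hat\theta_b\ge\max_{a\in\mathcal A_k}\hat\theta_a-10^4\gamma\}$.

---

The audit slices the bodies according to how many actions share each piece of probability mass. Given $S,s,\gamma,J,m$, write $\operatorname{avg}$ for the uniform average over $S$, and set
$$B=\max\Big\{s,\frac{Jn}{sm\gamma}\Big\},\qquad u_\ell=\frac{2^\ell}{Bm},\qquad\alpha=1-e^{-1/B}.$$
For $0\le\ell\le J$, let $\tau_\ell(z)$ be the largest $v$ such that at least a fraction $1/(s2^\ell)$ of the actions $a\in S$ have $c_a(z)\ge v$. Define the slices
$$c_a^0=\min\{c_a,\tau_0\},\qquad c_a^\ell=u_\ell\Big\lfloor\frac{\min\{c_a,\tau_\ell\}-\min\{c_a,\tau_{\ell-1}\}}{u_\ell}\Big\rfloor\quad(1\le\ell\le J),$$
and let $p^\ell=\operatorname{avg}_ac_a^\ell$ and $w_b^\ell=c_b^\ell/p^\ell$. All these operations are coordinatewise. The *level-$\ell$ score* for $b$ of an observation $(a,z,y)$ is
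$$w_b^\ell(z)\,\frac{c_a^\ell(z)}{q_a(z)}\,y .$$

---

**Algorithm 2: Audit**

1. For each $\ell=0,\dots,J$, play $m$ independent uniform draws from $S$ and average their level-$\ell$ scores for $b$. Let $U_b$ be the sum of these averages.
2. For each $\ell=1,\dots,J$, draw a *list* of $2^\ell$ actions independently and uniformly from $S$.
3. For each $\ell=1,\dots,J$, play $m$ independent uniform draws from list $\ell$ and average their level-$\ell$ scores for $b$. Let $V_b$ be the sum of these averages.
4. For each $\ell=1,\dots,J$, and separately for each entry $a$ of list $\ell$:
   - Create $c_a^\ell(z)/u_\ell$ *atoms* for each context $z$.
   - Play $a$ in two batches, of independent $\mathrm{Poisson}(m2^{-\ell})$ lengths.
   - Assign each observation $(z,y)$ to at most one atom of $z$, choosing each with probability $u_\ell/q_a(z)$.
5. For an atom $j$, with level $\ell_j$ and context $z_j$, let $I_j$ and $I_j'$ indicate whether it received an observation in the first and second batch. Let $Y_j$ be the first reward it received, or $0$ if there is none. Set
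$$\phi_j=1-\Big(1-\frac{I_j}\alpha\Big)\Big(1-\frac{I_j'}\alpha\Big),\qquad W_b=\frac1{Bm}\sum_jw_b^{\ell_j}(z_j)\,\phi_jY_j .$$
6. For all $b\in S$, return $X_b^-=U_b-V_b+W_b$. Also return $X_b^+=\|c_b\|_1-\tilde X_b^-$, where $\tilde X_b^-$ is the same statistic with each observed reward $y$ replaced by $1-y$.

---

Informally, the audit saves a factor of $s$ twice. First, the listed actions reproduce the bias of $U_b$, but their slices involve only about $n/s$ contexts per level. Second, $\mathbb E\phi_j\le1$ whatever the true marginals are, with equality when the supplied marginals are correct. So $W_b$ is biased in a known direction, although an atom is nominally seen only about $1/B\le 1/s$ times. The formal guarantee, proved in Appendix B, is as follows.

**Proposition 3.3 (Audit).** *Suppose $\nu$ is conditionally benign and $\varepsilon$-close to $q$, and $m\ge m_0$.*

1. *If $s\varepsilon\le\gamma$, then for every $b\in S$, each of the events $\{X_b^-\le\vartheta_b+181\gamma\}$ and $\{X_b^+\ge\vartheta_b-181\gamma\}$ has probability at least $0.16$.*
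2. *If $B\varepsilon\le\gamma$, then $\operatorname{avg}_b\mathbb E|X_b^\pm-\vartheta_b|\le23\gamma$ for each choice of sign.*

Part 1 holds for every $m\ge m_0$. The algorithm can therefore double $m$ until the intervals are short, which is why it does not need $\varepsilon$. The next theorem, proved in Appendix C, gives the first half of Theorem 3.1.

**Theorem 3.4 (Worst-case regret of APE).** *Let $q$ have rank at most $d\le\min\{K,n\}$. For every $\varepsilon\in[0,1]$ and every conditionally benign $\nu$ that is $\varepsilon$-close to $q$, APE satisfies*
$$\mathbb E[\mathrm{Reg}(T)]\le CL^5\big(\sqrt{dT}+\kappa\varepsilon T\big).$$

### 3.2 Lower Bounds

The same trade-off constrains every policy.

**Theorem 3.5.** *Let $5\le d\le\min\{K,n\}$, and let $s\le\sqrt d$ be a prime with $8s^3L^2\le n\le K^2T$. Then*
$$\mathfrak R\ge\frac1{40}\min\Big\{T,\ \frac K{10},\ \frac{s\varepsilon T}{48L},\ \frac n{160s^2L^2}\Big\}.$$

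In the construction, the contexts are divided into $s^2$ cells. Each action reaches $s$ cells, and two actions share few cells. In the cells of one hidden action, a constant fraction of the contexts are rewarding, and all other actions avoid exactly these contexts. Since the overlaps are small, this changes their marginals by only about $1/s$ of the hidden action's advantage.

A learner could try to notice that some contexts never appear. We prevent this by slightly perturbing all the other cells, so that both kinds of cell look the same until they are heavily sampled. Appendix D gives the proof and derives the second half of Theorem 3.1.

## 4 Instance-Dependent Bounds

For exact marginals, Liu et al. (2024) prove a regret bound of order $d\log(KT)/\Delta_{\min}$, where $\Delta_{\min}$ is the difference between the two largest true mean rewards. APE keeps this dependence on rank and gap under approximate marginals, at the cost of further log factors and an additive $n$. The proof is in Appendix C.

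**Theorem 4.1 (Instance-dependent regret of APE).** *In the setting of Theorem 3.4, suppose $\Delta_{\min}>0$ and $\Delta_{\min}\ge10^6\kappa\varepsilon$. Then*
$$\mathbb E[\mathrm{Reg}(T)]\le CL^5\Big(\frac d{\Delta_{\min}}+n\Big).$$

Once $T\ge n/\varepsilon$ we have $\kappa=1$. The error may then be a constant fraction of the gap, regardless of $d$.

## 5 Conclusions and Discussions

We determined how much an error in low-rank marginals must be amplified. Observing the contexts does not improve the worst-case rate while $\varepsilon T\le n/d^{3/2}$. It removes the amplification once $\varepsilon T\ge n$, and a cube-root law holds in between. One algorithm is near-optimal for all $\varepsilon$ simultaneously.

We have not optimized constants or logarithms. Our bounds need not match when $K<\min\{T,\kappa\varepsilon T\}$, where trying every action becomes competitive, and the exact rate in that regime remains open.

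## A Proof of Lemma 3.2

By the theorem of Kiefer and Wolfowitz (1960), there is a distribution $\pi$ on $\mathcal A'$ such that $\Sigma=\mathbb E_{A\sim\pi}[q_Aq_A^\top]$ has range $\operatorname{span}\{q_a:a\in\mathcal A'\}$ and $q_b^\top\Sigma^+q_b\le d$ for all $b\in\mathcal A'$. Here $\Sigma^+$ is the pseudoinverse. Put $H(b,a)=q_b^\top\Sigma^+q_a$. Then
$$q_b=\mathbb E[H(b,A)q_A],\qquad\mathbb E[H(b,A)^2]=H(b,b)\le d,\qquad|H(b,a)|\le d .$$

Let $\Lambda=d/s$ if $s<\sqrt d$, and $\Lambda=0$ otherwise. Define
$$p=\mathbb E[q_A],\qquad c_b=\min\{q_b,\Lambda p\},\qquad\lambda_b(a)=(H(b,a)-\Lambda)_+,\qquad v_b=\mathbb E[\lambda_b(A)q_A].$$
Then $\sum_z\max_bc_b(z)\le\Lambda\le d/s$. Since $H(b,a)\le\lambda_b(a)+\Lambda$, we have $q_b\le v_b+\Lambda p$, and so $q_b-c_b\le v_b$. Therefore
$$r_b(a,z):=\lambda_b(a)\,\frac{q_b(z)-c_b(z)}{v_b(z)}$$
lies in $[0,\lambda_b(a)]$. This gives $r_b\le d$ and $\mathbb E[r_b^2]\le d$.

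By construction, $\mathbb E\sum_zq_A(z)r_b(A,z)\mu(z)=\langle q_b-c_b,\mu\rangle$. Replacing $q_A$ by $\nu_A$ changes the left side by at most $\varepsilon\,\mathbb E[\lambda_b(A)]$. If $\Lambda=d/s$, then $\lambda_b\le H^2/\Lambda$, so $\mathbb E\lambda_b\le s$. If $\Lambda=0$, then $\mathbb E\lambda_b\le\sqrt d=s$ by Cauchy–Schwarz. $\qquad\blacksquare$

## B Analysis of the Audit

### B.1 Preliminaries

The definitions of $J$ and $B$, together with $m\ge m_0$ and $\gamma\le1/2$, give
$$J\ge1,\qquad\frac d{s\gamma}\le s2^J\le\frac{2d}{s\gamma},\qquad\frac{Bd}{sm}\le\gamma^2,\qquad\frac{Jn}{sBm}\le\gamma .\tag{1}$$

**Lemma B.1 (Slices).** *For all $b\in S$, $z\in\mathcal Z$ and $0\le\ell\le J$:*

1. $w_b^\ell(z)\le s2^\ell$ *and* $\operatorname{avg}_bw_b^\ell(z)\le1$, *and hence* $\operatorname{avg}_bw_b^\ell(z)^2\le s2^\ell$.
2. $\sum_{\ell=0}^Js2^\ell\|p^\ell\|_1\le3d/s$.
3. $\sum_\ell c_b^\ell\le c_b$, *and* $\operatorname{avg}_b\|c_b-\sum_\ell c_b^\ell\|_1\le3\gamma$.

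*Proof.* Every action with $c_a(z)\ge\tau_\ell(z)$ attains $\max_bc_b^\ell(z)$, and these actions form a fraction at least $1/(s2^\ell)$ of $S$. This gives the first bound in part 1. The second follows from the definition of $p^\ell$.

By maximality of $\tau_\ell(z)$, less than a fraction $1/(s2^\ell)$ of the actions have $c_a(z)>\tau_\ell(z)$. So for $\ell\ge1$, slice $\ell$ is nonzero at $z$, even before rounding, for at most a fraction $2/(s2^\ell)$ of the actions. Hence $s2^\ell p^\ell\le2(\tau_\ell-\tau_{\ell-1})$. Summing over $\ell\ge1$ and $z$ gives at most $2\sum_z\max_ac_a(z)\le2d/s$. Level $0$ contributes at most $s\le d/s$. This proves part 2.

Before rounding, the slices of $c_b$ sum to $\min\{c_b,\tau_J\}$. The average mass above $\tau_J$ is at most $(d/s)/(s2^J)\le\gamma$. The average mass lost to rounding is at most
$$\sum_{\ell=1}^Jn\cdot\frac2{s2^\ell}\cdot u_\ell=\frac{2Jn}{sBm}\le2\gamma .\qquad\blacksquare$$

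Set $x_a(z)=\nu_a(z)/q_a(z)$ if $q_a(z)>0$, and $x_a(z)=1$ otherwise. Since $\sum_\ell c_a^\ell\le q_a$, every $a\in S$ satisfies
$$\sum_\ell\sum_zc_a^\ell(z)\,|x_a(z)-1|\le\varepsilon .\tag{2}$$

**Lemma B.2 (Atoms).** *Given the lists, the variables $\phi_jY_j$ are independent. Let*
$$g(x)=1-\big(1-(1-e^{-x/B})/\alpha\big)^2.$$
*If atom $j$ belongs to action $a$ and context $z$, and $x=x_a(z)$, then*
$$\mathbb E[\phi_jY_j]=g(x)\mu(z),\qquad0\le1-g(x)\le4B|x-1|,$$
$$|\phi_j|\le4B^2,\qquad\mathbb E[\phi_j^2]\le17B^2+64B^3|x-1| .$$

*Proof.* By Poisson thinning, the counts are independent across atoms and batches. In each batch, the count of atom $j$ is Poisson with mean $m2^{-\ell}\nu_a(z)u_\ell/q_a(z)=x/B$. Given the counts, the rewards are independent, and those of atom $j$ have mean $\mu(z)$.

Thus $I_j$ and $I_j'$ are independent Bernoulli variables with mean $\beta=1-e^{-x/B}$, and $\mathbb E\phi_j=g(x)$. Since $\phi_j=0$ when the atom receives nothing, $\mathbb E[\phi_jY_j]=g(x)\mu(z)$.

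We have $1/\alpha\le2B$ and $(\beta-\alpha)^2\le|\beta-\alpha|\le|x-1|/B$. This bounds $1-g(x)=(\beta-\alpha)^2/\alpha^2$ as claimed. When $I_j+I_j'$ equals $0$, $1$ or $2$, the value of $\phi_j$ is $0$, $1/\alpha$ or $(2\alpha-1)/\alpha^2$, respectively. So $|\phi_j|\le\alpha^{-2}\le4B^2$, and
$$\mathbb E\phi_j^2\le\frac{2\beta}{\alpha^2}+\frac{\beta^2}{\alpha^4}\le1+\frac{2\beta^2}{\alpha^4}\le1+\frac4{\alpha^2}+\frac{4(\beta-\alpha)^2}{\alpha^4}\le17B^2+64B^3|x-1| .\qquad\blacksquare$$

The next fact requires no variance bound. We need it because the variance of the audit is controlled only on average over $b$.

**Lemma B.3.** *If $X$ is a finite sum of independent centered variables, each at most $\eta>0$ in absolute value, then $\mathbb P(X\le10\eta)\ge0.4$.*

*Proof.* Let $\sigma^2=\operatorname{Var}X$. If $\sigma\le10\eta$, Cantelli's inequality gives $\mathbb P(X>10\eta)\le1/2$. Otherwise apply the Berry–Esseen theorem for independent summands, whose constant is less than $1$. It gives $|\mathbb P(X\le0)-1/2|\le\eta\sigma^2/\sigma^3\le0.1$. $\qquad\blacksquare$

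### B.2 Proof of Proposition 3.3

It suffices to treat $X_b^-$. The claims for $X_b^+$ follow on replacing $(Y,\mu)$ by $(1-Y,1-\mu)$.

**Decomposition.** Define
$$f_b^\ell(a)=\sum_zw_b^\ell(z)c_a^\ell(z)\mu(z),\qquad\xi_b^\ell(a)=\sum_zw_b^\ell(z)c_a^\ell(z)\,(x_a(z)-1)\,\mu(z).$$
The level-$\ell$ score of a play of $a$ has mean $f_b^\ell(a)+\xi_b^\ell(a)$. Also, $\operatorname{avg}_af_b^\ell(a)=\langle c_b^\ell,\mu\rangle$.

Let $\mathcal L$ denote the lists, and let $\operatorname{avg}^\ell_a$ be the average over the entries of list $\ell$. By Lemma B.2,
$$\begin{aligned}\mathbb E[U_b\mid\mathcal L]&=\sum_{\ell\ge0}\big(\langle c_b^\ell,\mu\rangle+\operatorname{avg}_a\xi_b^\ell(a)\big),\\ \mathbb E[V_b\mid\mathcal L]&=\sum_{\ell\ge1}\operatorname{avg}^\ell_a\big(f_b^\ell(a)+\xi_b^\ell(a)\big),\\ \mathbb E[W_b\mid\mathcal L]&=\sum_{\ell\ge1}\operatorname{avg}^\ell_af_b^\ell(a)-D_b,\end{aligned}$$
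where
$$D_b=\sum_{\ell\ge1}\operatorname{avg}^\ell_a\sum_zw_b^\ell(z)c_a^\ell(z)\big(1-g(x_a(z))\big)\mu(z)\ \ge\ 0 .$$
The third identity uses $1/(Bm)=2^{-\ell}u_\ell$. Consequently,
$$X_b^--\vartheta_b=-R_b-D_b+\operatorname{avg}_a\xi_b^0(a)+G_b+N_b,\tag{3}$$
where
$$R_b=\Big\langle c_b-\sum_\ell c_b^\ell,\ \mu\Big\rangle\ge0,\qquad G_b=\sum_{\ell\ge1}\big(\operatorname{avg}_a\xi_b^\ell(a)-\operatorname{avg}^\ell_a\xi_b^\ell(a)\big),\qquad N_b=X_b^--\mathbb E[X_b^-\mid\mathcal L].$$

**Part 1.** By Lemma B.1 and (2), $|\xi_b^\ell(a)|\le s2^\ell\varepsilon\le2^\ell\gamma$. In particular, the third term of (3) is at most $\gamma$.

List $\ell$ has $2^\ell$ entries. So $G_b$ is a sum of independent centered terms, one for each list entry, each bounded by $2\gamma$. Lemma B.3 gives $\mathbb P(G_b\le20\gamma)\ge0.4$.

Given $\mathcal L$, the statistic $X_b^-$ is a sum of independent terms, one for each atom and one for each play in steps 1 and 3. By Lemmas B.1 and B.2 and by (1), each is bounded in absolute value by
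$$s2^J\max\Big\{\frac1m,\frac{4B^2}{Bm}\Big\}\le\frac{8Bd}{s\gamma m}\le8\gamma .$$
After centering, the bound is $16\gamma$. Lemma B.3 gives $\mathbb P(N_b\le160\gamma\mid\mathcal L)\ge0.4$.

Since $G_b$ is a function of $\mathcal L$, both events hold with probability at least $0.16$. On their intersection, (3) is at most $181\gamma$.

**Part 2.** Let $\varepsilon_\ell=\operatorname{avg}_a\sum_zc_a^\ell(z)|x_a(z)-1|$, so that $\sum_\ell\varepsilon_\ell\le\varepsilon$ by (2). We use $\operatorname{avg}_bw_b^\ell\le1$, Lemmas B.1 and B.2, and the fact that each list entry is uniform on $S$. These give
$$\operatorname{avg}_bR_b\le3\gamma,\qquad\operatorname{avg}_b\mathbb ED_b\le4B\varepsilon\le4\gamma,$$
$$\operatorname{avg}_b\mathbb E\big[|\operatorname{avg}_a\xi_b^0(a)|+|G_b|\big]\le2\varepsilon\le2\gamma .$$

It remains to bound $N_b$. By (1) and $B\varepsilon\le\gamma$,
$$\sum_\ell s2^\ell\varepsilon_\ell\le\frac{2d\varepsilon}{s\gamma}\le\frac{2d}{sB}.$$
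Since $c_a^\ell\le q_a$, the level-$\ell$ score of a play of $a$ has second moment at most $\sum_zw_b^\ell(z)^2c_a^\ell(z)x_a(z)$. Hence each of $\operatorname{avg}_b\operatorname{Var}(U_b)$ and $\operatorname{avg}_b\mathbb E\operatorname{Var}(V_b\mid\mathcal L)$ is at most
$$\frac1m\sum_\ell s2^\ell\big(\|p^\ell\|_1+\varepsilon_\ell\big)\le\frac{5d}{sm}\le5\gamma^2 .$$
For $W_b$, sum the second moments over atoms and use $2^\ell/u_\ell=Bm$:
$$\operatorname{avg}_b\mathbb E\operatorname{Var}(W_b\mid\mathcal L)\le\frac1{Bm}\sum_{\ell\ge1}s2^\ell\big(17B^2\|p^\ell\|_1+64B^3\varepsilon_\ell\big)\le\frac{179Bd}{sm}\le179\gamma^2 .$$
The three statistics are independent given $\mathcal L$. Therefore $\operatorname{avg}_b\mathbb E|N_b|\le\sqrt{189}\,\gamma\le14\gamma$. Adding the four bounds in (3) gives $23\gamma$. $\qquad\blacksquare$

## C Regret Analysis of APE

### C.1 Preliminaries

Let $\gamma_*=\max\{\kappa\varepsilon,\sqrt{d/T}\}$, and call a phase *early* if its accuracy parameter satisfies $\gamma\ge\gamma_*$. There are at most $L$ early phases, and in each of them $J\le\log_2(2\sqrt{dT})\le L$.

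Every early phase satisfies
$$s\le\kappa,\qquad\text{and hence}\qquad s\varepsilon\le\gamma .\tag{4}$$
This is immediate if $\kappa=\sqrt d$. Otherwise $\kappa^3\ge n/(\varepsilon T)$, so $n/(\gamma T)\le n/(\kappa\varepsilon T)\le\kappa^2$. Since also $\kappa\ge1$, (4) follows.

**Lemma C.1.** *With probability at least $1-1/T$, the following hold up to round $T$.*

1. *In every early phase, all active actions have nominal gap at most $4\cdot10^4\gamma$. In all later phases, they have nominal gap at most $4\cdot10^4\gamma_*$.*
2. *The nominal gaps of the actions played in an early phase sum to at most*
$$CL^4\Big(\frac d\gamma+\mathbb I\{s<\sqrt d\}\Big(\sqrt{\frac{nd}{s^2\gamma}}+\frac{n\varepsilon}{s\gamma}\Big)\Big).\tag{5}$$

*Proof.* For the analysis, let any stage or execution of step 2 that starts by round $T$ run to completion. There are at most $T$ of these. We consider those in early phases, conditionally on the past.

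*Good events.* In step 2, Lemma 3.2, (4) and Bernstein's inequality give
$$|P_b-\langle q_b-c_b,\mu\rangle|\le2\gamma\quad\text{for all }b\in\mathcal A_k,$$
except with probability $2Ke^{-M/3}$.

In a stage, Proposition 3.3(1) and Hoeffding's inequality give
$$\underline\vartheta_b\le\vartheta_b+181\gamma\quad\text{and}\quad\overline\vartheta_b\ge\vartheta_b-181\gamma\qquad\text{for all }b\in S,\tag{6}$$
except with probability $2Ke^{-2M(0.05)^2}=2Ke^{-5L}$.

Suppose in addition that $B\varepsilon\le\gamma$. By Proposition 3.3(2), at least half of the actions $b\in S$ satisfy
$$\mathbb E|X_b^--\vartheta_b|+\mathbb E|X_b^+-\vartheta_b|\le92\gamma.$$
For such $b$, each of the two deviations exceeds $1840\gamma$ with probability at most $0.05$. By Hoeffding's inequality, all these actions have $\overline\vartheta_b-\underline\vartheta_b\le3680\gamma$ and are removed, except with probability $2Ke^{-5L}$.

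The Poisson batches of a stage have total length $\mathrm{Poisson}(2JmM)$. This is at most $4JmM$ except with probability $e^{-2M/3}$, and then the stage lasts at most $7JmM$ rounds.

By a union bound, all these events hold except with probability $5KTe^{-5L}\le1/T$. Assume from now on that they hold.

*Part 1.* By (6), an action removed from $S$ has $|\underline\vartheta_b-\vartheta_b|\le4181\gamma$. So at the end of an early phase, $|\hat\theta_b-\theta_b|\le5000\gamma$ for all active $b$. By induction, a maximizer of $\theta$ survives every early phase, and each survivor has nominal gap at most $2\cdot10^4\gamma$.

This gives the bound $4\cdot10^4\gamma$ in the following phase, with that phase's $\gamma$. The bound is trivial in phase 1. The first phase that is not early has $\gamma<\gamma_*$, and the active sets are nonempty and nested. Part 1 follows.

*Part 2.* The value $m$ is doubled only if $B\varepsilon>\gamma$. By (4), this requires $m<Jn\varepsilon/(s\gamma^2)$. Thus, throughout the phase,
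$$m\le\bar m:=m_0+2Jn\varepsilon/(s\gamma^2).$$
The values of $m$ in stages that end with a doubling sum to at most $2\bar m$. Every other stage at least halves $S$, so there are at most $1+\log_2K$ of them. Hence step 4 lasts at most $CL^3\bar m$ rounds, while step 2 lasts at most $CLd/\gamma^2$ rounds. Multiplying by the gap bound of part 1 gives (5). $\qquad\blacksquare$

### C.2 Proof of Theorem 3.4

Work on the event of Lemma C.1. In an early phase, $d/\gamma\le\sqrt{dT}$. If $s<\sqrt d$, then $n\le s^2\gamma T$, and so by (4),
$$\sqrt{\frac{nd}{s^2\gamma}}\le\sqrt{dT},\qquad\frac{n\varepsilon}{s\gamma}\le s\varepsilon T\le\kappa\varepsilon T .$$
The early phases therefore contribute at most $CL^5(\sqrt{dT}+\kappa\varepsilon T)$ to the sum of nominal gaps. The remaining rounds contribute at most $C\gamma_*T$. Passing from nominal gaps to true gaps adds at most $2\varepsilon T$. The failure event adds at most $1$ in expectation. $\qquad\blacksquare$

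### C.3 Proof of Theorem 4.1

Write $\Delta=\Delta_{\min}$. If $\Delta<10^6\sqrt{d/T}$, then $\kappa\varepsilon T\le\sqrt{dT}\le10^6d/\Delta$, and Theorem 3.4 suffices.

Otherwise $\varepsilon\le\gamma_*\le\Delta/10^6$. Nominal and true gaps differ by at most $2\varepsilon$. So each suboptimal action has a nominal gap of at least half its true gap, and in particular at least $\Delta/2$.

On the event of Lemma C.1, suboptimal actions are therefore played only in early phases with $\gamma\ge\Delta/(8\cdot10^4)$. Since $s\ge1$ and $\varepsilon\le\gamma$, in such a phase (5) is at most
$$CL^4\big(d/\gamma+\sqrt{nd/\gamma}+n\big)\le CL^4(d/\Delta+n).$$
Sum over at most $L$ phases, and add $1$ for the failure event. $\qquad\blacksquare$

## D Proofs of Lower Bounds

Throughout this section $K\ge d\ge5$, and so $L\ge7$.

### D.1 Preliminaries

**Lemma D.1 (Matching moments).** *Let $s\ge2$ be an integer and $\Gamma=1+sL^2$. There are finitely supported distributions $F_0,F_1$ on $[0,\Gamma]$, both with mean $1$ and with the same first $L$ moments, such that*
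$$\mathbb E_{F_0}|X-1|\le8/s,\qquad F_1(\{0\})\ge1/2 .$$

*Proof.* Take the nodes $t_j=1+sj^2$ for $0\le j\le L$. Let $\omega_j$ be the value at $2$ of the $j$-th Lagrange basis polynomial. Then $f(2)=\sum_j\omega_jf(t_j)$ for every polynomial $f$ of degree at most $L$.

We have $\omega_0=\prod_{i=1}^L(1-1/(si^2))>0$. For $j\ge1$,
$$|\omega_j|\le\frac1{sj^2}\prod_{1\le i\le L,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac1{sj^2}\cdot\frac{2(L!)^2}{(L-j)!\,(L+j)!}\le\frac2{sj^2}.$$
Hence $\sum_{j\ge1}|\omega_j|\le4/s$.

The measures $\sum_{\omega_j>0}\omega_j\delta_{t_j}$ and $\delta_2+\sum_{\omega_j<0}|\omega_j|\delta_{t_j}$ have the same moments of orders $0,\dots,L$. Their common total mass is at least $1$. Normalize them to probability measures $\sigma_0$ and $\sigma_1$. Then $\sigma_0(\{1\})\ge1-4/s$, and $\sigma_1$ is supported on $[2,\Gamma]$.

Define $F_i(\{t\})=\sigma_i(\{t\})/t$ for $t\ge1$, and put the remaining mass at $0$. Both distributions have mean $1$, and their moments agree up to order $L+1$. Moreover, $F_1(\{0\})\ge1/2$ and $\mathbb E_{F_0}|X-1|=2F_0(\{0\})\le8/s$. $\qquad\blacksquare$

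### D.2 Proof of Theorem 3.5

Define $\rho\in[0,1]$ so that $\rho T$ is the minimum in the statement. Let $h=\lfloor(n-1)/s^2\rfloor$. Then
$$h\ge n/(4s^2)\ge2sL^2\ge\Gamma.$$

**Actions and contexts.** We use a null context $\bot$ and $s^2$ disjoint *cells*, each containing $h$ contexts. The cells are indexed by $(i,v)\in\mathbb F_s^2$. Any remaining contexts are unused.

The actions follow the polynomial design of Nisan and Wigderson (1994). List the $s^{L+1}\ge K$ formal polynomials over $\mathbb F_s$ of degree at most $L$, so that those differing by a constant are consecutive. Identify $\mathcal A$ with the first $K$ of them. Let $S_a$ be the union of the cells $(i,a(i))$ over $i\in\mathbb F_s$. Then:

- $|S_a|=sh$;
- $|S_a\cap S_b|\le Lh$ whenever $a\ne b$;
- each cell belongs to at most $\lceil K/s\rceil\le2K/s$ of the sets $S_a$.

**Marginals.** For $x\in[0,\Gamma]^{\mathcal Z}$, let $Q_a^x$ be the output law of the following procedure. With probability $1-\rho$, output $\bot$. Otherwise call the round *live*, and draw $\Gamma$ independent uniform *proposals* from $S_a$. Accept each proposal $z$ independently with probability $x_z/\Gamma$. Output the first accepted proposal, or $\bot$ if there is none.

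The supplied marginals are
$$q_a=Q_a^{\mathbf 1}=(1-\rho')\delta_\bot+\rho'\,\mathrm{Unif}(S_a),\qquad\rho'=\rho\big(1-(1-1/\Gamma)^\Gamma\big)\ge\rho/2 .$$
They lie in the span of the $s^2$ vectors $(1-\rho')\delta_\bot+\rho'\,\mathrm{Unif}(\text{cell})$. So $q$ has rank at most $s^2\le d$. Coupling the acceptance decisions and taking a union bound over the proposals gives
$$\|Q_a^x-q_a\|_1\le\frac{2\rho}{sh}\sum_{z\in S_a}|x_z-1| .\tag{7}$$

**Environments.** Draw $b$ uniformly from $\mathcal A$. Then draw the weights $x_z$ independently, from $F_1$ for $z\in S_b$ and from $F_0$ otherwise. Set
$$\nu_b=q_b,\qquad\nu_a=Q_a^x\quad(a\ne b),\qquad Y=\mathbb I\{Z\in S_b,\ x_Z=0\}.$$
The reward is a function of the context, so the environment is conditionally benign. An action $a\ne b$ never accepts a context of weight zero, so its reward is always zero.

Call $(b,x)$ *good* if both of the following hold:

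- at least a quarter of the contexts in $S_b$ have weight zero;
- $\sum_{z\in S_a}|x_z-1|\le24Lh$ for every $a\ne b$.

For a good pair, $b$ has mean reward at least $\rho/8$. By (7), all marginal errors are at most $48\rho L/s\le\varepsilon$.

By Hoeffding's inequality, the first condition fails with probability at most $e^{-sh/8}$. For the second, fix $b$ and $a\ne b$. The summands are independent and lie in $[0,\Gamma]$, and their sum has mean at most $8h+2Lh\le10Lh$. Using $e^y\le1+(e-1)y$ on $[0,1]$, the sum exceeds $24Lh$ with probability at most
$$\exp\big((10(e-1)-24)Lh/\Gamma\big)\le e^{-4L}.$$
Thus $(b,x)$ is good except with probability $e^{-sh/8}+Ke^{-4L}\le0.1$.

**A reference run.** Fix a policy. In the reference run, all weights $x^0_z$ are drawn independently from $F_0$, every action $a$ has marginal $Q_a^{x^0}$, and all rewards are zero. This run is independent of $b$. Generate it from the following sources:

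- the policy's random seed, and the coins that make rounds live;
- a uniform $i\in\mathbb F_s$ for each proposal, which selects the cell $(i,A_t(i))$;
- for each cell, an *index tape* of independent uniform contexts in that cell, read once per proposal to the cell;
- for each context $z$, an *acceptance tape* of $\mathrm{Bernoulli}(x^0_z/\Gamma)$ bits, independent given $x^0$, read once per proposal of $z$.

**Coupling.** The probability of any pattern of the first $L$ bits of an acceptance tape is the expectation of a polynomial of degree $L$ in the weight. By Lemma D.1, these bits have exactly the same law under $F_0$ and $F_1$.

We may therefore generate the run in environment $(b,x)$ as follows. For each $z\in S_b$, redraw the weight and acceptance tape from their joint law under $F_1$, conditioned on keeping the first $L$ bits. Keep all other weights and sources. When $b$ itself is played in a live round, use fresh $\mathrm{Bernoulli}(1/\Gamma)$ acceptance bits.

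This run has the correct law. It coincides with the reference run unless, in the reference run, $b$ is played in a live round or some context of $S_b$ is proposed more than $L$ times.

**The two runs often coincide.** Let $\mathcal E$ be the event that some context appears more than $L$ times among the first $h$ entries of its cell's index tape. Since $n\le K^2T\le2^L$ and $L\ge7$,
$$\mathbb P(\mathcal E)\le n\binom h{L+1}h^{-(L+1)}\le\frac{2^L}{(L+1)!}\le0.1 .$$

Call an action *exposed* if, in the reference run, at least one of the following happens:

1. It is played in a live round.
2. One of its cells receives more than $h$ proposals.
3. It is played more than $T/2$ times.

The expected number of actions of the first kind is at most $\rho T\le K/10$. The expected number of proposals is $\rho T\Gamma$, so the expected number of the second kind is at most
$$\frac{\rho T\Gamma}h\cdot\frac{2K}s\le\frac{16K\rho Ts^2L^2}n\le\frac K{10}.$$
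There is at most $1\le K/5$ action of the third kind. Since $b$ is uniform and independent of the reference run, it is exposed with probability at most $0.4$.

Hence, with probability at least $0.4$, the pair $(b,x)$ is good, $\mathcal E$ does not occur, and $b$ is not exposed. On this event the two runs coincide and $b$ is played at most $T/2$ times, so the regret is at least $\rho T/16$. Therefore some good pair $(b,x)$ has expected regret at least $\rho T/40$. $\qquad\blacksquare$

### D.3 Proof of the Lower Bound in Theorem 3.1

We may assume $n\le K^2T$. Otherwise we use only $K^2T$ contexts, and $\kappa=\sqrt d$ both before and after this change. We need two elementary bounds.

First, give each action a deterministic context among $d$ contexts, using all $d$ of them, and supply the exact marginals. This is a $d$-armed Bernoulli bandit. By Auer et al. (2002, Theorem 5.1 and its proof), every policy has expected regret at least a constant times $\min\{T,\sqrt{dT}\}$ on some such bandit. Thus
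$$\mathfrak R\ge C^{-1}\min\{T,\sqrt{dT}\}.\tag{8}$$

Second, let $q_a=\delta_\bot$ for all $a$, with reward zero at $\bot$. Let one uniformly chosen action $b$ instead produce another context, of reward one, with probability $\rho=\min\{\varepsilon/2,K/(10T)\}$. Declare each round live with probability $\rho$, and compare with the run in which every observation is $(\bot,0)$. As in Appendix D.2, with probability at least $0.7$, action $b$ is played at most $T/2$ times and never in a live round. The regret is then at least $\rho T/2$. Thus
$$\mathfrak R\ge C^{-1}\min\{K,\varepsilon T\}.\tag{9}$$

If $\varepsilon T<1$, then $\kappa\varepsilon T\le\sqrt{dT}$, and (8) proves the claim. Suppose $\varepsilon T\ge1$. In view of (8), it suffices to show that
$$\mathfrak R\ge(CL^2)^{-1}\min\{T,K,\kappa\varepsilon T\}.\tag{10}$$

If $\kappa<4L$, then (10) follows from (9). Otherwise $\kappa>1$, and so $\kappa^3\le n/(\varepsilon T)\le n$. By Bertrand's postulate there is a prime $s\in[\kappa/(4L),\kappa/(2L)]$. It satisfies $s\le\sqrt d$ and $8s^3L^2\le\kappa^3\le n$, so Theorem 3.5 applies. Finally,
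$$\frac{s\varepsilon T}{48L}\ge\frac{\kappa\varepsilon T}{192L^2},\qquad\frac n{160s^2L^2}\ge\frac n{40\kappa^2}\ge\frac{\kappa\varepsilon T}{40},$$
which gives (10). $\qquad\blacksquare$
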